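# A ballot theorem and deviation inequalities for a branching process in a random environment conditioned on survival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{Z_n,n\ge0\}$ be a branching process in an i.i.d. random environment, with associated random walk $S_n$ and first conditional mean $m_0$. Put $\phi(s)=s/(1-e^{-s})$. If $\mathbb E[Z_1^2/m_0]<\infty$ and $\mathbb P(Z_1\ge2)>0$, we prove that $\mathbb P(Z_{n-1}>0)$ lies between two explicit multiples of $n^{-1}\mathbb E\phi(S_n)$, for every $n$ and in every regime. If $m_0\to1$ and $Z_1^2/m_0$ is uniformly integrable with mean tending to $1+\eta>1$, the ratio of the two quantities tends to $2/\eta$ along any horizon $n\to\infty$.

For offspring laws with uniformly bounded second moments and a uniformly positive chance of branching, we prove two further results. One is a ballot theorem for each fixed environment sequence, which extends to several types when the mean matrices are bounded below. The other is a Bernstein inequality for $\ln(Z_{n_0+n}/Z_{n_0})$ given survival, with constants independent of the regime. It yields confidence intervals for the criticality parameter that remain valid given survival. Under the same bounds, we show that such intervals cannot shrink to a point in the weakly subcritical regime.

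*Keywords:* Branching processes; Random environment; Ballot theorem; Deviation inequalities; Survival probability

*MSC:* primary 60J80, 60K37; secondary 60E15, 62M05

## 1. Introduction

A branching process in a random environment (BPRE), a model due to Smith and Wilkinson [23], is a population whose offspring law is drawn afresh in each generation. Let $\xi=(\xi_0,\xi_1,\dots)$ be i.i.d., each $\xi_n$ specifying a law $p(\xi_n)$ on $\{0,1,\dots\}$ with mean $m_n\in(0,\infty)$. Set
$$Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},$$
where, given $\xi$, the $N_{n,i}$ are independent and $N_{n,i}$ has law $p(\xi_n)$. We write $\mathbb P_\xi$ for the quenched law and $\mathbb P$ for the annealed law. The associated random walk is
$$S_n=X_1+\dots+X_n,\qquad X_i=\ln m_{i-1}.$$
Let $X=X_1$. When they exist, $\mu=\mathbb EX$ is the criticality parameter and $\sigma^2=\operatorname{Var}X$.

For supercritical processes, Grama, Liu and Miqueu [14] and Fan, Hu and Liu [10] obtained normal approximations for the logarithm of the population size. Xu [26] proved upper deviation inequalities for $\ln(Z_{n_0+n}/Z_{n_0})$ that hold for all $n_0$ and $n$, and derived confidence bounds for $\mu$ from them. Her model was the work of Nagaev and Vakhtel [21] on critical Galton–Watson processes. The papers [10, 14, 26] assume that every individual has a child. Then $\mu>0$ is known in advance, so the question of criticality does not arise.

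Once extinction is allowed, the statistic exists only for a surviving population, and survival selects favourable environments. Limit theorems that allow extinction in a fixed supercritical law are given in [7], and estimation given survival in a nonrandom environment is studied in [6]. A confidence statement about an unknown $\mu$ needs more: it needs control of the conditioning for every $n$, uniformly over the regimes.

The known asymptotics of $\mathbb P(Z_n>0)$ treat a fixed environment law, one regime at a time. See Kozlov [17], Geiger and Kersting [11] and Afanasyev et al. [2] for the critical case, and [1, 12, 15] for the subcritical cases. Markovian environments are treated in [13] and several types in [18, 22, 25]. Apart from the strongly subcritical case, these results rest on the theory of conditioned random walks. Near criticality, Boenkost and Kersting [4] found the probability of ultimate survival, and Böinghoff and Hutzenthaler [5] analysed the diffusion limit.

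We show that one expression, which involves only the law of $S_n$, describes the survival probability in all regimes at once. The method is to average over the cyclic shifts of the environment, as in the classical ballot theorem [24]. For exponential functionals of Lévy processes this idea is due to Chaumont, Hobson and Yor [8]. The Brownian counterpart of our Lemma 4.2 is known (see [19]), and Molchan [20] used a related computation for fractional Brownian motion. We combine a weighted discrete form of it with the representation of the quenched survival probability from [3, 11, 16].

Section 2 states the results, Section 3 applies them to confidence intervals, and Section 4 contains the proofs.

## 2. Main results

Put
$$\phi(s)=\frac{s}{1-e^{-s}},\quad\phi(0)=1,\qquad \pi_n=\mathbb P(Z_n>0),\qquad \rho_n=\frac1n\,\mathbb E\phi(S_n).$$
Let $\Lambda(\theta)=\ln\mathbb Em_0^\theta$. When $\mathbb Em_0<\infty$, let $\beta$ be the smallest minimizer of $\Lambda$ on $[0,1]$ and let $\gamma=e^{\Lambda(\beta)}$. The process is weakly subcritical when $0<\beta<1$. We denote by $\mathbb P_\theta$ the annealed law obtained by giving each $\xi_k$ the density $m_k^\theta e^{-\Lambda(\theta)}$ with respect to its original law.

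### 2.1. Bounds for the survival probability

The first theorem needs one annealed moment. It assumes nothing about the regime, the lattice type of $X$ or the left tail of $X$.

**Theorem 2.1.** *Assume that $B=\mathbb E[Z_1^2/m_0]<\infty$ and $b=\mathbb P(Z_1\ge2)>0$. Then for all $n\ge0$,*
$$\frac1B\,\rho_{n+1}\le\mathbb P(Z_n>0)\le\frac{B^2}{b^3}\,\rho_{n+1}.\tag{2.1}$$

Since $\phi(s)$ is of order $(1+|s|)e^{\min(s,0)}$, the classical regimes can be read from (2.1). For bounded nonconstant $X$, the ordinary limit theorems for $S_n$ under $\mathbb P_\beta$ give the orders
$$1,\qquad n^{-1/2},\qquad \gamma^nn^{-3/2},\qquad \gamma^nn^{-1/2},\qquad \gamma^n$$
in the supercritical, critical, weakly, intermediately and strongly subcritical cases, respectively. For $X=0$ we get Kolmogorov's order $1/n$. The constants in (2.1) depend only on $B$ and $b$, so the bounds also describe every transition between these cases.

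### 2.2. Kolmogorov type asymptotics

For a fixed law, Theorem 2.1 does not identify a limiting constant. Near criticality the constant is universal.

**Theorem 2.2.** *Consider a sequence of environment laws along which $m_0\to1$ in probability, $Z_1^2/m_0$ is uniformly integrable, and $\mathbb E[Z_1^2/m_0]\to1+\eta$ with $\eta>0$. If $n\to\infty$ along the sequence, at any rate, then*
$$\mathbb P(Z_n>0)\sim\frac{2}{\eta\,n}\,\mathbb E\frac{S_n}{1-e^{-S_n}}.\tag{2.2}$$

For $X=0$ this is Kolmogorov's formula. For $\mu>0$ and very large $n$ it takes the Haldane form $2\mu/\eta$ studied in [4]. No relation between $n$, $\mu$ and $\sigma$ is required. In particular, (2.2) holds far beyond the diffusive time scale, including when both sides are exponentially small.

### 2.3. Ballot theorem

The remaining results use the following condition, with a constant $K\ge2$.

**(A)** Almost surely, $\mathbb P_\xi(Z_1\ge2)\ge1/K$ and $\mathbb E_\xi Z_1^2\le K$.

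Condition (A) implies $2/K\le m_0\le\sqrt K$, and it is preserved under every $\mathbb P_\theta$.

We say that a reproduction law with $d$ types satisfies (A) if the total number of children of a parent of each type obeys these two bounds, and every entry of the mean matrix is at least $1/K$. For $d=1$ the last requirement is automatic. Write $|M|$ for the sum of the entries of a matrix $M$.

**Theorem 2.3.** *Let $\xi_0,\dots,\xi_{n-1}$ be nonrandom $d$-type reproduction laws satisfying (A), with mean matrices $M_0,\dots,M_{n-1}$. Put $S_n=\ln|M_0\cdots M_{n-1}|$. Fix the type of the ancestor, and let $q_j$ be the probability that generation $n$ is nonempty in the environment $(\xi_j,\dots,\xi_{n-1},\xi_0,\dots,\xi_{j-1})$. Then*
$$C^{-1}\phi(S_n)\le q_0+\dots+q_{n-1}\le C\phi(S_n),$$
*where $C$ depends only on $K$.*

An individual $q_j$ can depend very strongly on the order of the environments. Up to constants, their average depends only on $S_n$ and $n$.

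**Corollary 2.1.** *Let $(\xi_0,\dots,\xi_{n-1})$ be a random, possibly dependent, sequence of $d$-type laws satisfying (A). Suppose that its distribution has a density between $1/R$ and $R$ with respect to some distribution invariant under cyclic shifts. Then for every function $\Psi\ge0$ of the sequence that is invariant under these shifts,*
$$\frac1{Cn}\,\mathbb E[\Psi\,\phi(S_n)]\le\mathbb E[\Psi;\,Z_n\neq0]\le\frac Cn\,\mathbb E[\Psi\,\phi(S_n)],$$
*where $C$ depends only on $K$ and $R$.*

Thus, for such statistics, conditioning on survival amounts to biasing by $\phi(S_n)$. The corollary covers i.i.d. and exchangeable environments. It also covers Markov chains whose initial and transition densities are bounded away from $0$ and $\infty$, by comparison with the cyclic product of the transition densities. The strong irreducibility and non-lattice assumptions used in [22] are not needed for it.

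### 2.4. Bernstein's inequality

We return to one type and an i.i.d. environment. Put $\sigma_*^2=\Lambda''(\beta)$, which equals $\sigma^2$ when $\mu\ge0$, and
$$D_n=\frac{e^{n\mu}-1}{\mu}\ \text{ if }\mu>0,\qquad D_n=n\ \text{ if }\mu\le0.$$

**Theorem 2.4.** *Assume (A). There is a constant $C\ge1$, depending only on $K$, such that for all $n_0\ge0$, $n\ge1$ and $x>0$,*
$$\mathbb P\Big(\ln\frac{Z_{n_0+n}}{Z_{n_0}}\ge\ln D_n+x\ \Big|\ Z_{n_0+n}>0\Big)\le C\exp\Big\{-\frac{x^2}{2(n\sigma_*^2+Cx)}\Big\},\tag{2.3}$$
$$\mathbb P\Big(\ln\frac{Z_{n_0+n}}{Z_{n_0}}\le n\mu-x\ \Big|\ Z_{n_0+n}>0\Big)\le C\exp\Big\{-\frac{x^2}{2(n\sigma^2+Cx)}\Big\}.\tag{2.4}$$
*If $\mu\ge0$, then moreover*
$$\mathbb P\big(|\ln Z_n-\ln D_n|\ge x\ \big|\ Z_n>0\big)\le C\exp\Big\{-\frac{x^2}{2(n\sigma^2+Cx)}\Big\}.\tag{2.5}$$

The conditioning event may be exponentially rare, yet no factor depending on $n$ appears in front of the exponential.

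The Gaussian exponent is sharp. When $\mu=0<\sigma$, the limit theorem in [2] gives
$$\mathbb P(\ln Z_n\ge t\sigma\sqrt n\mid Z_n>0)\to e^{-t^2/2},\qquad t>0.\tag{2.6}$$
When $\mu=\sigma=0$, Yaglom's theorem shows that the shift $\ln D_n=\ln n$ is needed.

Unlike the inequalities in [26], Theorem 2.4 needs a bound on the offspring laws, and we do not treat unbounded $X$ in it. Some offspring bound is unavoidable. If $Z_1=J$ with probability $1/J$ and $Z_1=0$ otherwise, then $X=0$, while $Z_1=J$ given survival.

## 3. Application to construction of confidence intervals

Assume (A). Let $v\ge\max(\sigma^2,\sigma_*^2)$ be known. One may take $v=\sigma^2$ if $\mu\ge0$, and $v=(H_2-H_1)^2/4$ whenever $H_1\le X\le H_2$. For $\delta\in(0,1)$, with $C$ as in Theorem 2.4, put
$$\hat\mu=\frac1n\ln\frac{Z_{n_0+n}}{Z_{n_0}},\qquad\Delta_n=\sqrt{\frac{2v}{n}\ln\frac{2C}\delta}+\frac{2C}n\ln\frac{2C}\delta.$$

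### 3.1. Confidence intervals for $\mu$

**Proposition 3.1.** *Let $\underline\mu=\hat\mu-\Delta_n-n^{-1}\ln n$. Define $I_n=[\underline\mu,\hat\mu+\Delta_n]$ if $\underline\mu>0$, and $I_n=(-\infty,\hat\mu+\Delta_n]$ otherwise. Then, whatever the sign of $\mu$,*
$$\mathbb P(\mu\in I_n\mid Z_{n_0+n}>0)\ge1-\delta.$$

*Proof.* For $x=n\Delta_n$, the right sides of (2.3) and (2.4) are at most $\delta/2$. Also $\ln D_n\le n\mu^++\ln n$. Hence, with conditional probability at least $1-\delta$, both $\mu^+\ge\underline\mu$ and $\mu\le\hat\mu+\Delta_n$ hold. These imply $\mu\in I_n$. ∎

Intervals based on the normal approximation do not have this property. By (2.6), the one-sided 95% bound $\mu\ge\hat\mu-1.645\,\sigma/\sqrt n$ has limiting conditional coverage of about 74% when $n_0=0$ and $\mu=0<\sigma$.

Proposition 3.1 gives no finite lower bound when $\underline\mu\le0$. The next result shows that there is a real obstruction, even if the environment and the whole family tree are observed. Let $\hat{\mathbb P}_{\theta,n}$ be the law of all these data up to generation $n$, under $\mathbb P_\theta(\,\cdot\mid Z_n>0)$. The criticality parameter of $\mathbb P_\theta$ is $\Lambda'(\theta)$.

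**Proposition 3.2.** *Assume (A) and $0<\beta<1$. There are $\theta_0,C>0$, depending on the environment law, such that*
$$\sup_{n\ge1}d_{TV}(\hat{\mathbb P}_{\theta,n},\hat{\mathbb P}_{0,n})\le C|\theta|\qquad\text{for }|\theta|\le\theta_0.$$
*Consequently, no estimator of the criticality parameter is consistent given survival for all these laws. If $\delta<1/2$ and the intervals $I_n$ have conditional coverage $1-\delta$ for all these laws, then there is $\varepsilon>0$ such that $\hat{\mathbb P}_{0,n}(|I_n|\ge\varepsilon)\ge\frac12-\delta$ for every $n$.*

*Proof.* Here $\sigma>0$, and $S_n$ is centred under $\mathbb P_\beta$. Let $a=\frac12\min(\beta,1-\beta)$. By Corollary 2.1,
$$\hat{\mathbb E}_{0,n}e^{a|S_n|}\le C\,\frac{\mathbb E_\beta[e^{a|S_n|-\beta S_n}\phi(S_n)]}{\mathbb E_\beta[e^{-\beta S_n}\phi(S_n)]}\le C\,\frac{\mathbb E_\beta e^{-a|S_n|/2}}{\mathbb E_\beta e^{-|S_n|}}.$$
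The last numerator is $O(n^{-1/2})$ by (4.9) below. The denominator is at least $cn^{-1/2}$, by the Berry–Esseen theorem applied to a sufficiently long fixed interval $[-r,r]$. So the left side is bounded in $n$.

The density of $\hat{\mathbb P}_{\theta,n}$ with respect to $\hat{\mathbb P}_{0,n}$ is proportional to $e^{\theta S_n}$. For $|\theta|\le a/2$, the total variation distance is therefore at most $\hat{\mathbb E}_{0,n}|e^{\theta S_n}-1|\le C|\theta|$.

Now fix a small $\theta\ne0$ with $C|\theta|\le\frac12-\delta$. Then $\Lambda'(\theta)\neq\Lambda'(0)$, while the two laws stay at distance less than $1/2$. This excludes a consistent estimator. Moreover, $I_n$ contains both values with $\hat{\mathbb P}_{0,n}$-probability at least $1-2\delta-C|\theta|\ge\frac12-\delta$. ∎

### 3.2. Confidence intervals for $Z_{n_0+n}$

**Proposition 3.3.** *Given $Z_{n_0+n}>0$, with probability at least $1-\delta$,*
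$$Z_{n_0}e^{n(\mu-\Delta_n)}\le Z_{n_0+n}\le Z_{n_0}D_ne^{n\Delta_n}.$$

*Proof.* Take $x=n\Delta_n$ in (2.3) and (2.4). ∎

## 4. Proofs of Theorems

The function $\phi$ is increasing and convex, and $1/\phi(s)=\int_0^1e^{-ts}\,dt$. We use the elementary relations
$$\phi(s)=e^s\phi(-s),\qquad 1+\frac s2\le\phi(s)\le1+s^+,\qquad e^{t\wedge0}\le\frac{\phi(s+t)}{\phi(s)}\le e^{t\vee0}.\tag{4.1}$$

For $k\ge0$ and $0<u\le1$, define
$$h_k(u)=1-\mathbb E_\xi(1-u)^{N_{k,1}},\qquad g_k(u)=\frac1{h_k(u)}-\frac1{m_ku},$$
$$r_k=\mathbb P_\xi(N_{k,1}\ge2),\qquad\kappa_k=\frac{\mathbb E_\xi[N_{k,1}(N_{k,1}-1)]}{m_k}.$$
The function $h_k$ is increasing and concave, and $r_ku\le h_k(u)\le m_ku$.

Put $u_{k,n}=h_k\circ\dots\circ h_{n-1}(1)$ and $u_{n,n}=1$. Then $u_{0,n}=\mathbb P_\xi(Z_n>0)$, the quantity $u_{k,n}$ is nonincreasing in $n$, and $u_{k,n}\le e^{S_j-S_k}u_{j,n}$ for $k\le j\le n$. Iterating the definition of $g_k$ gives the standard representation [11, 16]
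$$\frac1{u_{0,n}}=e^{-S_n}+\sum_{k=0}^{n-1}g_k(u_{k+1,n})\,e^{-S_k}.\tag{4.2}$$

**Lemma 4.1.** *Omitting the indices, for $0<u\le1$ and every integer $J\ge2$,*
$$\frac r{m^2}\le g(u)\le\frac\kappa m,\qquad\frac{(1-u)^J}{2m^2}\,\mathbb E_\xi[N(N-1);N\le J]\le g(u)\le\frac{\kappa(1+\kappa u)}{2m}.$$

*Proof.* Keep each of the $N$ children independently with probability $u$, and let $Y$ be the number kept. Then $h(u)=\mathbb P_\xi(Y\ge1)$, $\mathbb E_\xi Y=mu$ and $\mathbb E_\xi Y^2=mu(1+\kappa u)$. The Cauchy–Schwarz inequality gives
$$\frac{mu}{1+\kappa u}\le h(u)\le mu.\tag{4.3}$$
Its left half says that $g\le\kappa/m$. Next,
$$g(u)=\frac{\mathbb E_\xi(Y-1)^+}{mu\,h(u)},\qquad\mathbf 1_{\{Y\ge2\}}\le(Y-1)^+\le\frac{Y(Y-1)}2.$$
The other three bounds follow from (4.3), from $\mathbb P_\xi(Y\ge2)\ge ru^2$, and from $\mathbb P_\xi(Y=2)\ge\frac12u^2(1-u)^J\,\mathbb E_\xi[N(N-1);N\le J]$. ∎

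**Lemma 4.2.** *Let $a_k\ge0$ be numbers, not all zero, with $a_{k+n}=e^{-s}a_k$ for all $k\ge0$. Put $A_j=a_j+\dots+a_{j+n-1}$. Then*
$$\sum_{j=0}^{n-1}\frac{a_j}{A_j\vee A_{j+1}}\le\phi(s)\le\sum_{j=0}^{n-1}\frac{a_j}{A_j\wedge A_{j+1}}.$$

*Proof.* If $s=0$, all the $A_j$ are equal and both sums are $1$. Otherwise $A_j-A_{j+1}=(1-e^{-s})a_j$, so
$$\sum_{j=0}^{n-1}\int_0^1\frac{a_j\,dt}{(1-t)A_j+tA_{j+1}}=\sum_{j=0}^{n-1}\frac{\ln A_j-\ln A_{j+1}}{1-e^{-s}}=\phi(s).$$
Each denominator on the left lies between $A_j$ and $A_{j+1}$. ∎

We apply the lemma to the periodic extension of $(\xi_0,\dots,\xi_{n-1})$, with $a_k=w_ke^{-S_k}$. Here $w_k\ge0$ is a fixed function of $(\xi_k,\dots,\xi_{k+n-1})$, with indices taken modulo $n$, so that $w_n=w_0$. By cyclic invariance of the law, the $n$ terms of each sum have the same expectation. Hence, with the convention $0/0=0$,
$$\mathbb E\,\frac{w_0}{\sum_{k=0}^nw_ke^{-S_k}}\le\rho_n.\tag{4.4}$$
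Suppose now that $w_k>0$ depends on $\xi_k$ only and that $n\ge2$. Then $A_0\wedge A_1\ge\sum_{k=1}^{n-1}a_k$, and independence gives
$$\rho_n\le\mathbb E[w_0m_0]\ \mathbb E\,\frac1{\sum_{k=0}^{n-2}w_ke^{-S_k}}.\tag{4.5}$$

### 4.1. Proof of Theorem 2.1

Note that $1+\kappa_0=\mathbb E_\xi Z_1^2/m_0\ge m_0\vee1$, and that this variable has mean $B$.

For the lower bound with $n\ge1$, take $w_k=(1+\kappa_k)/m_k$. By Lemma 4.1 and (4.2),
$$\sum_{k=0}^{n-1}w_ke^{-S_k}=\sum_{k=0}^{n-1}\frac{\kappa_k}{m_k}e^{-S_k}+\sum_{k=1}^ne^{-S_k}\ge\frac1{u_{0,n}}.$$
So (4.5), with $n+1$ in place of $n$, gives $\rho_{n+1}\le B\pi_n$. For $n=0$, (4.1) gives $\rho_1\le\mathbb E(m_0\vee1)\le B$.

For the upper bound, take $w_k=r_k/(m_k\vee1)^2$. Then $w_k\le1$ and $w_k\le g_k$, so $\sum_{k=0}^{n+1}w_ke^{-S_k}\le1/u_{0,n+1}$ by (4.2). Using (4.4) and $u_{0,n+1}\ge r_0u_{1,n+1}$, we obtain
$$\rho_{n+1}\ge\mathbb E[w_0u_{0,n+1}]\ge\mathbb E[w_0r_0]\,\pi_n.$$
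Finally, by Hölder's inequality,
$$b\le\mathbb Er_0^{2/3}\le(\mathbb E[w_0r_0])^{1/3}\,(\mathbb E(m_0\vee1))^{2/3}.$$
Thus $\mathbb E[w_0r_0]\ge b^3/B^2$. ∎

### 4.2. Proof of Theorem 2.2

Limits are taken along the sequence of laws. The variables $\kappa_0$ and $m_0\le1+\kappa_0$ are uniformly integrable, so $\mathbb E|m_0-1|\to0$. Also $\mathbb E\kappa_0\to\eta$.

For a large fixed $J$, uniform integrability gives, eventually,
$$\frac\eta2\le\mathbb E\Big[\frac{Z_1(Z_1-1)}{m_0};\,Z_1\le J,\ m_0\ge\frac12\Big]\le2J^2b.$$
So the constants in (2.1) are eventually uniform. By (4.1), $\mathbb E\phi(S_{k+1})/\mathbb E\phi(S_k)\to1$ uniformly in $k\ge0$. Therefore, for each fixed $l\ge1$,
$$\rho_{n\pm l}\sim\rho_n,\qquad\limsup\pi_l\le\frac Cl,\qquad\limsup\frac{\pi_{n-l}}{\pi_n}\le C,\tag{4.6}$$
where $C$ does not depend on $l$.

*Lower bound.* Fix $\delta\in(0,1)$ and put
$$\bar g_k=\frac{\kappa_k}{2m_k}\min(2,1+\kappa_k\delta),\qquad w_k=\delta+\bar g_k+\delta^{-1}(1-1/m_k)^+.$$
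By Lemma 4.1, $g_k\le\bar g_k$ on $(0,\delta]$. Let $y_k=1/(u_{k,n}\wedge\delta)$. Then
$$\frac1{u_{k,n}}\le\frac1{h_k(1/y_{k+1})}\le\frac{y_{k+1}}{m_k}+\bar g_k,\qquad\frac1\delta\le\frac{y_{k+1}}{m_k}+\frac{(1-1/m_k)^+}\delta.$$
Hence $y_k\le y_{k+1}/m_k+w_k$, and by iteration
$$\frac1{u_{0,n}}\le\sum_{k=0}^{n-1}w_ke^{-S_k}+\frac{e^{-S_n}}\delta.$$

Fix an integer $l\ge\delta^{-2}$ and let $V=\delta\sum_{k=n}^{n+l-1}w_ke^{S_n-S_k}$. This variable is independent of $u_{0,n}$. We have $V\ge\delta^2$, and $V\wedge1\to1$ in probability. The last display gives $\sum_{k=0}^{n+l-1}w_ke^{-S_k}\ge(V\wedge1)/u_{0,n}$. By (4.5),
$$\rho_{n+l+1}\le\mathbb E[w_0m_0]\;\mathbb E[(V\wedge1)^{-1}]\;\pi_n.$$
The middle factor tends to $1$. By uniform integrability, $\limsup\mathbb E[w_0m_0]$ tends to $\eta/2$ as $\delta\downarrow0$. With (4.6), this proves $\liminf\pi_n/\rho_n\ge2/\eta$.

*Upper bound.* Fix $\varepsilon,\delta\in(0,1)$ and integers $J\ge2$ and $L>l\ge1$. Take $n>L+l+1$. Put
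$$\underline g_k=\frac{(1-\delta)^J}{2m_k^2}\,\mathbb E_\xi[N_{k,1}(N_{k,1}-1);N_{k,1}\le J]\ \mathbf 1_{\{m_k\ge1/2\}}.$$
Then $\underline g_k\le J$, and $\underline g_k\le g_k$ on $(0,\delta]$. With indices modulo $n$, use the weights
$$w_k=\underline g_k\,\mathbf 1\{h_{k+1}\circ\dots\circ h_{k+l}(1)\le\delta\}.$$
If $k<n-l$ and $w_k>0$, then $u_{k+1,n}\le u_{k+1,k+l+1}\le\delta$. So $w_k\le g_k(u_{k+1,n})$ for all $k<n-l$, and (4.2) yields
$$\sum_{k=0}^nw_ke^{-S_k}\le\frac1{u_{0,n}}+J\sum_{k=n-l}^ne^{-S_k}.\tag{4.7}$$

Consider the events
$$F=\{u_{1,l+1}\le\delta\},\qquad G=\Big\{J\sum_{k=n-l}^ne^{S_{n-L}-S_k}\le\frac\varepsilon{u_{n-L,n}}\Big\}.$$
The first depends on $\xi_1,\dots,\xi_l$, and the second on $\xi_{n-L},\dots,\xi_{n-1}$. Since $u_{0,n}\le e^{S_{n-L}}u_{n-L,n}$, the right side of (4.7) is at most $(1+\varepsilon)/u_{0,n}$ on $G$. On $F$ we have $w_0=\underline g_0$ and, by (4.3), $u_{0,n}\ge m_0u_{1,n}/(1+\kappa_0\delta)$. Thus (4.4) gives
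$$(1+\varepsilon)\rho_n\ge\mathbb E\Big[\frac{\underline g_0m_0}{1+\kappa_0\delta}\Big]\ \mathbb E[u_{1,n};F\cap G].\tag{4.8}$$

For fixed $k$, $e^{S_k}\to1$ in $L^1$. By independence and Markov's inequality,
$$\mathbb E[u_{1,n};F^c]\le\mathbb E[e^{S_{l+1}-S_1};F^c]\,\pi_{n-l-1}\le\Big(\frac{\pi_l}\delta+o(1)\Big)\pi_{n-l-1},$$
$$\mathbb E[u_{1,n};G^c]\le\mathbb P(G^c)\,\pi_{n-L-1}\le\Big(\frac{2J(l+1)\pi_L}\varepsilon+o(1)\Big)\pi_{n-L-1}.$$
By (4.6), it follows that
$$\liminf\frac{\mathbb E[u_{1,n};F\cap G]}{\pi_{n-1}}\ge1-\frac C{l\delta}-\frac{CJ(l+1)}{\varepsilon L}.$$
Let $L\to\infty$, then $l\to\infty$, then $\varepsilon,\delta\downarrow0$, and finally $J\to\infty$. By uniform integrability, the lower limit of the first factor on the right of (4.8) tends to $\eta/2$. So $\limsup\pi_{n-1}/\rho_n\le2/\eta$. Since $\rho_n\sim\rho_{n-1}$, the proof is complete. ∎

### 4.3. Proofs of Theorem 2.3 and Corollary 2.1

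From now on, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $K$.

The entries of each $M_k$ lie in $[1/K,\sqrt K]$, and $d\le K^{3/2}$. Extend the sequence periodically and write $M_{j,k}=M_j\cdots M_{k-1}$, with $M_{j,j}$ the identity. For $j<k$, any two entries of $M_{j,k}$ differ by a factor at most $K^3$. Hence $|M_{i,k}|\asymp|M_{i,j}|\,|M_{j,k}|$ for $i\le j\le k$.

We first prove a multitype form of (4.2); a similar estimate is in [9]. Let $v_k(x)$ be the probability that an individual of type $x$ in generation $k$ has a descendant in generation $n$, so that $v_n=\mathbf 1$. For $k<n$, let $Y$ count its children that have such a descendant. With $\|\cdot\|$ the maximum norm,
$$\mathbb EY=(M_kv_{k+1})(x)\asymp\|v_{k+1}\|,\qquad\mathbb E[Y(Y-1)]\le K\|v_{k+1}\|^2.$$
Since $(\mathbb EY)^2/\mathbb EY^2\le v_k(x)\le\mathbb EY$, we get $v_k(x)\asymp\|v_{k+1}\|$. In particular, the coordinates of each $v_k$ are comparable to one another. As $\mathbb P(Y\ge2)\ge K^{-1}\min_yv_{k+1}(y)^2$, we deduce
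$$(M_kv_{k+1})(x)-v_k(x)=\mathbb E(Y-1)^+\asymp\|v_{k+1}\|^2.$$

Let $t_k=\mathbf 1^{\top}M_{0,k}v_k$. Then
$$t_k\asymp t_{k+1}\asymp|M_{0,k}|\,\|v_{k+1}\|,\qquad t_{k+1}-t_k\asymp|M_{0,k}|\,\|v_{k+1}\|^2.$$
So $1/t_k-1/t_{k+1}\asymp1/|M_{0,k}|$. Summing over $k$ and using $t_n=|M_{0,n}|$ gives $1/q_0\asymp\sum_{k=0}^n1/|M_{0,k}|$. The same estimate applies to each shifted environment.

Now put $a_k=1/|M_{0,k}|$ for $0\le k<n$, and extend by $a_{k+n}=e^{-S_n}a_k$. Then $a_{k+1}\asymp a_k$. For $0\le j<n$ and $j\le k\le j+n$ we have $|M_{j,k}|\asymp a_j/a_k$, as one sees by splitting the product at time $n$ if necessary. Consequently,
$$q_j\asymp\frac{a_j}{a_j+\dots+a_{j+n}}\asymp\frac{a_j}{A_j}\asymp\frac{a_j}{A_{j+1}},$$
and Lemma 4.2 proves the theorem.

For the corollary, we may pass to the invariant distribution at the cost of a factor $R^2$. Under it, $\mathbb E[\Psi q_0]=n^{-1}\mathbb E[\Psi\sum_jq_j]$, and the theorem applies. ∎

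### 4.4. Proof of Theorem 2.4

Put $H=\ln K$, $T=n_0+n$ and
$$\omega=\sigma\sqrt n,\qquad\zeta=\frac{1+n\mu^++\omega}n\le C.$$
We begin with four facts.

First, $|X|\le H$, so $|\Lambda'''|\le2H\Lambda''$ and $\Lambda''(\theta+\lambda)\le e^{2H|\lambda|}\Lambda''(\theta)$. In particular, $\Lambda''(\theta)\asymp\sigma^2$ for $|\theta|\le1$.

Second, $\beta\mu^+=0$ and $\Lambda'(\beta)\le\mu^+$, with equality in the latter if $\beta<1$.

Third, let $Y$ be a sum of i.i.d. variables bounded by $H$, with standard deviation $\omega'$. By the Berry–Esseen theorem, every interval of length $1/\lambda\ge1$ has probability at most $C/(\lambda\omega')$. Summing over such intervals gives
$$\sup_t\mathbb Ee^{-\lambda|Y-t|}\le\frac C{1+\lambda\omega'},\qquad0\le\lambda\le1.\tag{4.9}$$

Fourth, by Lemma 4.1, (4.2) and Theorem 2.1,
$$u_{0,k}\asymp U_k:=\Big(\sum_{j=0}^ke^{-S_j}\Big)^{-1},\qquad\mathbb P_\theta(Z_k>0)\asymp\frac{\mathbb E_\theta\phi(S_k)}{k+1}.\tag{4.10}$$
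The variable $U_k$ is an increasing function of each $X_i$.

**Step 1: lower bounds for survival.** We claim that for $n\le k\le2n$ and all real $s$,
$$\mathbb E\phi(s+S_k)\ge c\gamma^ke^{-C\beta\omega}\phi(s),\qquad\pi_k\ge c\gamma^ke^{-C\beta\omega}\zeta.\tag{4.11}$$
We start from $\mathbb E\phi(s+S_k)=\gamma^k\,\mathbb E_\beta[e^{-\beta S_k}\phi(s+S_k)]$.

Suppose $\beta<1$. Under $\mathbb P_\beta$, the sum $S_k-k\mu^+$ is centred with standard deviation of order $\omega$. Therefore
$$\mathbb P_\beta(c\omega-1\le S_k-k\mu^+\le C\omega)\ge c.$$
For large $\omega$, this follows from the Berry–Esseen theorem. For bounded $\omega$, Cantelli's inequality bounds $\mathbb P_\beta(S_k-k\mu^+\ge-1/2)$ from below, and Chebyshev's inequality removes the upper tail. On this event, (4.1) gives
$$e^{-\beta S_k}\ge e^{-C\beta\omega},\qquad\phi(s+S_k)\ge\phi(s)/e,\qquad\phi(S_k)\ge cn\zeta.$$
Together with (4.10), this proves both claims.

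Suppose $\beta=1$. Then $e^{-S_k}\phi(s+S_k)=e^s\phi(-s-S_k)$ and $\mathbb E_1S_k\le0$. Jensen's inequality gives $\mathbb E\phi(s+S_k)\ge\gamma^k\phi(s)$. The second claim follows by taking $s=0$, because $n\zeta=1+\omega\le e^\omega$.

**Step 2: a tilted bound.** Let $0<\lambda\le1/8$. Put $\lambda'=\lambda$ if $\beta\le1/4$, and $\lambda'=0$ otherwise. Let $\theta=\beta+\lambda'$. Then
$$\lambda'\le\min(\theta,1-\theta),\qquad\theta\ge\lambda+\beta/2.$$
We prove that for every $y>0$,
$$\mathbb P(Z_T\ge yZ_{n_0}\mid Z_T>0)\le Ce^{C\beta\omega}(\zeta y)^{-\theta}e^{n(\Lambda(\theta)-\Lambda(\beta))}.\tag{4.12}$$
Conditioning on $Z_{n_0}$ and using Markov's inequality,
$$Q:=\mathbb P_\xi(Z_T\ge yZ_{n_0}>0)\le\min\{u_{0,T},\ u_{0,n_0}e^{S_T-S_{n_0}}/y\}.$$

If $n_0>n$, we use $u_{0,T}\le u_{0,n_0}$ to get $\mathbb EQ\le\pi_{n_0}y^{-\theta}e^{n\Lambda(\theta)}$. By (4.10) and the first part of (4.11), $\pi_T\ge c\gamma^ne^{-C\beta\omega}\pi_{n_0}$. Since $\zeta\le C$, this proves (4.12).

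If $n_0\le n$, let $k=n_0+\lfloor n/2\rfloor$ and define $t$ by
$$e^t=\frac{u_{0,n_0}e^{S_T-S_{n_0}}}{y\,u_{0,k}}.$$
We have $u_{0,T}\le u_{0,k}$, $\min(1,e^t)\le e^{\theta t-\lambda'|t|}$ and $u_{0,n_0}^\theta\le u_{0,n_0}^\beta\le e^{\beta S_{n_0}}$. Hence
$$Q\le y^{-\theta}\,u_{0,k}^{1-\theta}\,e^{\beta S_{n_0}+\theta(S_T-S_{n_0})}\,e^{-\lambda'|t|}.$$
Let $\tilde{\mathbb P}$ tilt the first $n_0$ environments by $\beta$ and the next $n$ by $\theta$. Given $\xi_0,\dots,\xi_{k-1}$, the variable $t$ is $S_T-S_k$ plus a constant. By (4.9) and Jensen's inequality,
$$\mathbb EQ\le\frac C{1+\lambda'\omega}\,y^{-\theta}\,\gamma^{n_0}e^{n\Lambda(\theta)}\,(\tilde{\mathbb E}u_{0,k})^{1-\theta}.$$
The law of $X$ increases stochastically with the tilt, and $\Lambda'(\theta)\le\mu^++C\lambda'\sigma^2$. So (4.10) and (4.1) give
$$\tilde{\mathbb E}u_{0,k}\le C\,\mathbb E_\theta U_k\le C\,\frac{1+\mathbb E_\theta S_k^+}{k+1}\le C\,\frac{1+n\mu^++\lambda'\omega^2+\omega}n\le C\zeta(1+\lambda'\omega).$$
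Thus $\mathbb EQ\le Cy^{-\theta}\gamma^{n_0}e^{n\Lambda(\theta)}\zeta^{1-\theta}$. Dividing by the bound for $\pi_T$ in (4.11) proves (4.12).

**Step 3: proof of (2.3).** We have $D_n=ne^{n\mu^+}/\phi(n\mu^+)$, so $\zeta D_n\ge e^{n\mu^+}$. By Taylor's formula,
$$\Lambda(\theta)-\Lambda(\beta)\le\theta\mu^++\tfrac12\sigma_*^2\lambda^2e^{2H\lambda}.$$
Taking $y=D_ne^x$ in (4.12), we bound the probability in (2.3) by
$$C\exp\Big\{\beta\Big(C\omega-\frac x2\Big)-\lambda x+\frac12n\sigma_*^2\lambda^2e^{2H\lambda}\Big\}.$$
If $x<2C\omega$, then (2.3) is trivial after enlarging its constant, since $\sigma_*\asymp\sigma$. Otherwise the first term in the exponent is nonpositive. Choose
$$\lambda=\frac x{n\sigma_*^2+C_1x},\qquad C_1=\max(8,2H,2K^4).$$
Then $n\sigma_*^2\lambda=x(1-C_1\lambda)\le xe^{-2H\lambda}$. The exponent is therefore at most $-\lambda x/2$, which proves (2.3).

**Step 4: small values in a fixed environment.** Fix an environment satisfying (A) and start from $z\ge1$ individuals. Let $Y$ be the population size after $n$ generations, and let $\bar m=\mathbb E_\xi[Y\mid Y>0]$. With $\alpha=K^{-4}$, we show that
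$$\mathbb E_\xi[(Y/\bar m)^{-\lambda}\mid Y>0]\le C,\qquad0\le\lambda\le\alpha/2.\tag{4.13}$$
Consider the inequality
$$\frac{uh'(u)}{h(u)}\le A\Big(\frac{h(u)}{h'(0)u}\Big)^\alpha,\qquad0<u<1.\tag{4.14}$$
By the chain rule, it is preserved under composition, the constants $A$ being multiplied.

Each $h_k$ satisfies (4.14) with $A=1$. Indeed, in the thinning used for Lemma 4.1, the left side is the probability that exactly one child is kept, given that at least one is. Since $\kappa_k\le K^2$, (4.3) gives
$$\frac{uh_k'(u)}{h_k(u)}\le1-\frac{r_ku^2}{m_ku}\le1-K^{-3/2}u\le e^{-\alpha\kappa_ku}\le\Big(\frac{h_k(u)}{m_ku}\Big)^\alpha.$$
The function $h(u)=1-(1-u)^z$ satisfies (4.14) with $A=4$. This follows from $zu/(1+zu)\le h(u)\le zu$ and
$$\frac{uh'(u)}{h(u)}\cdot\frac{zu}{h(u)}\le(1+zu)^2e^{1-zu}\le4.$$

Hence $\bar h(u)=1-\mathbb E_\xi(1-u)^Y$ satisfies (4.14) with $A=4$. In particular, $(\ln\bar h)'(u)\le4u^{-1}(\bar mu)^{-\alpha}$. Integrating from $u$ to $1$,
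$$\mathbb E_\xi[(1-u)^Y\mid Y>0]=1-\frac{\bar h(u)}{\bar h(1)}\le\ln\frac{\bar h(1)}{\bar h(u)}\le\frac4\alpha(\bar mu)^{-\alpha}.$$
For $t\ge1$, take $u=1/(2t)$. Then $(1-u)^Y\ge1/2$ on $\{Y\le t\}$, so
$$\mathbb P_\xi(Y\le t\mid Y>0)\le\frac8\alpha\Big(\frac{2t}{\bar m}\Big)^\alpha.$$
This bound is trivial for $t<1$, and it implies (4.13).

**Step 5: proofs of (2.4) and (2.5).** Let $0\le\lambda\le\alpha/2$. Given $Z_{n_0}=z$, we have $\bar m\ge ze^{S_T-S_{n_0}}$. By (4.13) and (4.10),
$$\mathbb E_\xi[(Z_T/Z_{n_0})^{-\lambda};Z_T>0]\le Ce^{-\lambda(S_T-S_{n_0})}U_T.$$
The first factor is decreasing in the independent variables $X_i$, and $U_T$ is increasing in them. By Harris' inequality they are negatively correlated. Hence
$$\mathbb E[(Z_T/Z_{n_0})^{-\lambda}\mid Z_T>0]\le Ce^{n\Lambda(-\lambda)}\le C\exp\{-n\lambda\mu+\tfrac12n\sigma^2\lambda^2e^{2H\lambda}\}.$$
Markov's inequality with $\lambda=x/(n\sigma^2+C_1x)$ gives (2.4), as in Step 3.

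Finally, let $n_0=0$ and $\mu\ge0$. Now
$$\bar m=\frac{e^{S_n}}{u_{0,n}}\asymp R_n:=\sum_{k=0}^ne^{S_n-S_k},$$
and $R_n$ is increasing in the $X_i$. The same argument gives $\mathbb E[Z_n^{-\lambda}\mid Z_n>0]\le C\,\mathbb ER_n^{-\lambda}$.

Put $D_n'=\sum_{k=0}^ne^{k\mu}\ge D_n$. The ratio $R_n/D_n'$ is a convex combination of the variables $e^{S_n-S_{n-k}-k\mu}$, $0\le k\le n$. By convexity of $t\mapsto t^{-\lambda}$,
$$\mathbb E(R_n/D_n')^{-\lambda}\le e^{n(\Lambda(-\lambda)+\lambda\mu)}.$$
So (2.4) holds with $\ln D_n$ in place of $n\mu$. Combining this with (2.3) proves (2.5). ∎
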